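# Linear Programming with Inexact Data Has No Small Linear or Semidefinite Common-Solution Test

Claude

*Autonomous unpublished manuscript*

**Abstract**

By a criterion of Rohn, all systems $Ax=b,\ x\ge 0$ whose $m\times n$ data lie in given intervals are solvable exactly when $m2^m$ auxiliary linear inequalities have one nonnegative solution valid for all these data. We prove lower bounds for every such auxiliary system that consists of linear inequalities or linear matrix inequalities with coefficients affine in the data. No complexity hypothesis is used, and the numbers of unknowns and of data-independent linear constraints are unrestricted. If the system works for all interval data, then its total order is at least $(2-\varepsilon)^m$ for large $m$, already for $n=O_\varepsilon(m)$. For linear inequalities, $m\ge2$ and $n\ge m2^m$, the number $m2^m$ is exactly optimal.

**Keywords**

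Linear programming, inexact data, strong feasibility, linear matrix inequalities, unconditional lower bounds

## 1 Introduction

Let $A^I=[A_c-\Delta,A_c+\Delta]$ be an $m\times n$ interval matrix and $b^I=[b_c-\delta,b_c+\delta]$ an interval vector. The family of systems

$$Ax=b,\quad x\ge 0\qquad (A\in A^I,\ b\in b^I) \tag{1.1}$$

is called *strongly feasible* if every one of them is solvable. Rohn [16] reduced this property to solvability of $2^m$ systems. In [17] he proved that checking it is NP-hard, and deduced the same for existence of optimal solutions. Later hardness results cover an exact matrix [7], radii of solvability [9], matrices depending on one parameter [5] and robust problems with recourse [15]. These results exclude a short criterion only if P≠NP, and they do not say how much of the number $2^m$ is necessary. We answer this question unconditionally for a class of criteria that contains Rohn's.

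The model for this class is a theorem of Rohn and Kreslová [18]: if all systems $Ax\le b$ with interval data are solvable, then a single $x$ solves them all. For equations this is false, but it becomes true after enlarging the system. For $s\in\{-1,1\}^m$ let $T_s=\operatorname{diag}(s)$, and consider

$$T_s(Ax_s-b)\ge 0,\quad x_s\ge 0\qquad (s\in\{-1,1\}^m). \tag{1.2}$$

The criterion of [16] amounts to two facts.

First, if (1.2) is solvable for some $(A,b)$, then so is $Ax=b,\ x\ge0$. Otherwise Farkas lemma gives $y$ with $A^Ty\ge0$ and $b^Ty<0$. Then $y^T(Ax_s-b)>0$ for all $s$, which contradicts (1.2) when $T_sy\le0$.

Second, if (1.1) is strongly feasible, then (1.2) has a solution common to all the data. Indeed, take $x_s\ge0$ with $(A_c-T_s\Delta)x_s=b_c+T_s\delta$. Then

$$T_s(Ax_s-b)=(\Delta+T_s(A-A_c))x_s+\delta-T_s(b-b_c)\ge0 .$$

We ask whether a smaller system can have both properties.

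**Definition.** A *test of order $N$* for $m\times n$ data is a system

$$L(z;A,b)\succeq 0,\qquad Gz\ge 0,\qquad z_1>0 \tag{1.3}$$

in a real vector $z$ of any dimension, whose solvability for a pair $(A,b)$ implies solvability of $Ax=b,\ x\ge0$. Here $L$ is a symmetric $N\times N$ matrix, linear in $z$ for fixed $(A,b)$ and affine in $(A,b)$ for fixed $z$. The symbol $\succeq0$ denotes positive semidefiniteness, and $G$ is a constant matrix of any size. The test is *linear* if $L$ is diagonal. It *certifies* a family (1.1) if one $z$ solves (1.3) for all $A\in A^I$, $b\in b^I$. It is *complete* if it certifies every strongly feasible family.

The coefficients of a test are arbitrary real numbers and may depend on $m,n$ in any way. Several matrix inequalities are combined as diagonal blocks of $L$. Inhomogeneous terms and strict inequalities can be brought to the form (1.3) by a homogenizing variable and a common slack variable, without changing $N$. Thus (1.2) is a complete linear test of order $m2^m$. A test need not be easy to apply: even checking that a given $z$ is a common solution is NP-hard in general [13].

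We prove that a complete test has order at least $(2-\varepsilon)^m$ whenever $m$ and $n/m$ are large enough in terms of $\varepsilon$ (Theorem 1). For $m\ge2$ and $n\ge m2^m$, the least order of a complete linear test is exactly $m2^m$ (Theorem 2). In each case one sequence of families defeats all smaller tests, so a choice among finitely many tests does not help either. The families have rational bounds, but wide intervals and unbounded bit length. The theorems concern tests and say nothing about general algorithms.

The closest unconditional results known to us are of three kinds. Kreinovich [11] showed that no vertex matrix can be omitted from several of Rohn's characterizations of properties of interval matrices. This does not exclude criteria of a different form. The lower bounds for linear and semidefinite extended formulations [6], [12] concern a fixed feasible region, whereas in (1.3) the data multiply the unknowns. Oliveira and Pudlák [14] introduced monotone linear programs, in which Boolean inputs may multiply the unknowns, and asked for superpolynomial lower bounds. Linear tests are an analogue of these programs with real inputs. Our proof uses the real inputs essentially and does not settle the Boolean problem.

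Several ingredients have earlier sources. Degrees of Puiseux series solving matrix inequalities are studied in [1]. Linear maps of such series that preserve semidefiniteness are used in [4] to show that certain sets have no semidefinite representation of any size. Our counting argument is related to the balanced decompositions and thin sets used for monotone arithmetic circuits [10], [8]. Amplifying the distance of a code by an expander comes from [2].

## 2 Main results

**Theorem 1** *For each $\varepsilon\in(0,1)$ there are constants $C$ and $m_0$ with the following property. For all $m\ge m_0$ and $n\ge Cm$ there is a sequence $F_2,F_3,\dots$ of strongly feasible $m\times n$ families with rational bounds such that each test of order $N<(2-\varepsilon)^m$ certifies only finitely many of them. In particular, each complete test has order at least $(2-\varepsilon)^m$.*

*Proof.* We expand a common solution for $F_t$ in powers of $t$ and then move the exponents slightly. If the test is small, few exponents matter, and they can be moved so that the test accepts an unsolvable system. Parts 0)–4) reduce the theorem to a statement about finite sets of exponents, and parts 5)–8) prove that statement.

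**0)** We first describe the families. Let $m\ge2$, take row indices modulo $m$, and let $e_i$ be the $i$th unit vector. Suppose we are given sets $R_i\subseteq\{1,\dots,m\}$ with $i,i+1\in R_i$, and an integer $\gamma_{i\sigma}$ for each $i$ and each $\sigma\in\{-1,1\}^{R_i}$. For $s\in\{-1,1\}^m$ put $\kappa(i,s)=(i,s|_{R_i})$ and $\gamma_i(s)=\gamma_{\kappa(i,s)}$. We assume that

$$\sum_{i=1}^m\gamma_i(s)=0\qquad\text{for each } s. \tag{2.1}$$

The sets and the integers will be chosen in parts 5) and 6).

For each pair $(i,\sigma)$, the matrix $A$ has the column

$$-\sigma_ie_i+\xi_{i\sigma}\,\sigma_{i+1}e_{i+1}-\sum_{j\in R_i\setminus\{i\}}\xi_{i\sigma j}\,\sigma_je_j . \tag{2.2}$$

Any remaining columns are zero, and $b=\sum_i(\xi_i^+-\xi_i^-)e_i$. We call the parameters $\xi_{i\sigma}$ *main* and the parameters $\xi_{i\sigma j},\xi_i^\pm$ *auxiliary*. A general parameter is written $\xi_\kappa$, and $K$ is the number of parameters. Put $\beta=2+m\max|\gamma_{i\sigma}|$, and put $\gamma_\kappa=\beta$ for each auxiliary parameter. For real $t>1$, the family $F_t$ is given by

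$$0\le\xi_\kappa\le(1-1/t)\,t^{\gamma_\kappa}\qquad\text{for all }\kappa. \tag{2.3}$$

Each parameter occurs in just one entry of $(A,b)$, so $F_t$ is an interval family. Its bounds are rational when $t$ is an integer.

**1)** *The family $F_t$ is strongly feasible.* Otherwise Farkas lemma gives $y\ne0$ with $A^Ty\ge0$ for some matrix $A$ of the family. Choose $s$ with $s_iy_i=|y_i|$ for all $i$. The columns $\kappa(i,s)$ give

$$|y_i|\le\xi_{\kappa(i,s)}\,|y_{i+1}|\qquad(i=1,\dots,m).$$

By (2.1) and (2.3), the product of these $m$ parameters is less than 1. Hence $y=0$, a contradiction.

*For each $s$ and each $\tau\ge1$ there is an unsolvable system $U(s,\tau)$ of the form described in part 0) such that*

$$\xi_{\kappa(i,s)}=\tau^{\gamma_i(s)}\qquad(i=1,\dots,m), \tag{2.4}$$

*the other main parameters are zero, and the auxiliary parameters lie in $[0,\tau^{\beta-2}]$.*

By (2.1) there are positive numbers $\rho_i$ with $\rho_i=\tau^{\gamma_i(s)}\rho_{i+1}$ for all $i$. They satisfy $\rho_i/\rho_j\le\tau^{\beta-2}$. Put $y_i=s_i\rho_i$. We make the inner product of $y$ with each column $(i,\sigma)$ nonnegative, leaving auxiliary parameters at zero unless stated otherwise.

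- If $\sigma=s|_{R_i}$, the product is $-\rho_i+\tau^{\gamma_i(s)}\rho_{i+1}=0$.
- If $\sigma_i=-s_i$, the product is $\rho_i>0$.
- Otherwise $\sigma_j=-s_j$ for some $j\in R_i\setminus\{i\}$. Set $\xi_{i\sigma j}=\tau^{\beta-2}$ for one such $j$. The product is $-\rho_i+\tau^{\beta-2}\rho_j\ge0$.

Finally take $b=-s_1e_1$. Then $A^Ty\ge0$ and $b^Ty<0$, so the system is unsolvable.

**2)** Suppose that a test of order $N$ certifies $F_t$ for infinitely many integers $t$. We use three standard facts of real algebraic geometry (see [3]):

- A set defined by a first-order formula over the reals is semialgebraic.
- A semialgebraic family of nonempty sets has a semialgebraic selection.
- For large $t$, a semialgebraic function of $t$ is a convergent Puiseux series $f(t)=\sum_\eta f[\eta]\,t^\eta$, whose exponents are rational, have a common denominator and are bounded above.

For $f\ne0$, let $\deg f$ be the largest $\eta$ with $f[\eta]\neq0$, and put $\deg0=-\infty$. The sign of $f(t)$ for large $t$ is the sign of its leading coefficient.

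The pairs $(t,z)$ such that $z$ is a common solution for $F_t$ form a semialgebraic set. Its projection to the $t$-axis is unbounded above, so it contains a half-line. Hence there is a vector $z(t)$ of Puiseux series which is a common solution for $F_t$ for all large $t$. In terms of the parameters, write

$$L(z;A,b)=L_0(z)+\sum_\kappa\xi_\kappa L_\kappa(z),\qquad P(t)=L_0(z(t)),\qquad Q_\kappa(t)=L_\kappa(z(t)). \tag{2.5}$$

The maps $L_0$ and $L_\kappa$ are linear and do not depend on $t$.

**3)** We next show when a change of exponents preserves semidefiniteness. For a finite set $H\subset\mathbb Q$, a function $\psi:H\to\mathbb R$ and a scalar, vector or matrix series $f$, define

$$f^\psi(\tau)=\sum_{\eta\in H}f[\eta]\,\tau^{\psi(\eta)} .$$

This operation is linear and commutes with constant linear maps.

Let $S(t)$ be a symmetric $N\times N$ matrix of Puiseux series which is positive semidefinite for large $t$. Let $\Lambda(S)$ be the set of degrees of the nonzero series $w^TS(t)w$, $w\in\mathbb R^N$. Since $(w^TS(t)w)^{1/2}$ is a seminorm, the sets

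$$V_a=\{w;\ \deg w^TSw\le a\}\qquad(a\in\Lambda(S)\cup\{-\infty\})$$

form a strictly increasing chain of subspaces ending with $\mathbb R^N$. Hence $|\Lambda(S)|\le N$. For $a\in\Lambda(S)$, let $E_a$ be the orthogonal complement in $V_a$ of the preceding subspace, and let $\Pi_a$ be the orthogonal projection onto $E_a$.

*Suppose that $\Lambda(S)\subseteq H$ and that*

$$2\psi(\eta)<\psi(a)+\psi(a') \tag{2.6}$$

*whenever $a,a'\in\Lambda(S)$, $\eta\in H$ and $2\eta\le a+a'$, except when $\eta=a=a'$. Then for some constant $B>0$ and all large $\tau$,*

$$B^{-1}\sum_{a\in\Lambda(S)}\tau^{\psi(a)}\Pi_a\ \preceq\ S^\psi(\tau)\ \preceq\ B\sum_{a\in\Lambda(S)}\tau^{\psi(a)}\Pi_a . \tag{2.7}$$

Indeed, for large $t$ the matrix $S(t)$ vanishes on $V_{-\infty}$, hence so do all its coefficients. By the Cauchy–Schwarz inequality, $\Pi_aS[\eta]\Pi_{a'}=0$ for $2\eta>a+a'$. Put $Z=\sum_a\tau^{-\psi(a)/2}\Pi_a$. Then (2.6) gives, as $\tau\to\infty$,

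$$ZS^\psi Z=\sum_{a,a'}\ \sum_{\eta\in H,\ 2\eta\le a+a'}\tau^{\psi(\eta)-(\psi(a)+\psi(a'))/2}\,\Pi_aS[\eta]\Pi_{a'}\ \longrightarrow\ \sum_a\Pi_aS[a]\Pi_a .$$

For nonzero $w\in E_a$, the series $w^TSw$ has degree exactly $a$ and a positive leading coefficient. So the limit is positive definite on $\bigoplus_aE_a$, which proves (2.7).

**4)** *Under the assumption of part 2), there is a set $X\subset\mathbb Q$ with $|X|\le(2K+1)N$ such that, for every $s$, no function $\varphi:X\to\mathbb R$ satisfies both of the following conditions for all $x,x',x''\in X$:*

$$\varphi(x')\ge\varphi(x)+1\quad\text{if } x'-x=\gamma_i(s)\text{ for some } i, \tag{2.8}$$

$$2\varphi(x)\le\varphi(x')+\varphi(x'')\quad\text{if } 2x=x'+x''. \tag{2.9}$$

For $t\ge2$, (2.3) allows all parameters to be zero. It also allows one parameter to be $t^{\gamma_\kappa}/2$ and the others zero. Hence the $2K+1$ matrices

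$$P,\qquad P_\kappa=t^{-\gamma_\kappa}P,\qquad S_\kappa=2P_\kappa+Q_\kappa$$

are positive semidefinite for large $t$. Let $X$ be the union of their sets $\Lambda$. Note that $\Lambda(P_\kappa)=\Lambda(P)-\gamma_\kappa$, and that $P_\kappa$ has the same projections as $P$, with indices shifted by $-\gamma_\kappa$.

Suppose that $\varphi$ satisfies (2.8) and (2.9) for some $s$. Let $H$ consist of $X$, the degree of $z_1(t)$, and the degrees of the nonzero components of $Gz(t)$. Extend $\varphi$ to $H\setminus X$ by a constant not exceeding any of its values on $X$. Then (2.9) holds for all $x\in H$ and $x',x''\in X$. Put

$$\psi(\eta)=\eta+\alpha\varphi(\eta)+\alpha^2\eta^2 .$$

For sufficiently small $\alpha>0$, this function has the following properties.

(a) It is strictly increasing on $H$.

(b) It satisfies the hypothesis (2.6) with $X$ in place of $\Lambda(S)$. For $2\eta<a+a'$ this holds because $\alpha$ is small. For $2\eta=a+a'$ and $a\ne a'$ it follows from (2.9) and strict convexity of $\eta^2$.

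(c) For all $a\in\Lambda(P)$ and all $\kappa$ we have $\psi(a)-\psi(a-\gamma_\kappa)\ge\gamma'_\kappa$. Here $\gamma'_\kappa=\gamma_\kappa+\alpha/2$ for the $m$ indices $\kappa(i,s)$, where we use (2.8), and $\gamma'_\kappa=\gamma_\kappa-1$ for all other indices.

Let $\tilde z=z^\psi(\tau)$ with $\tau$ large. By (a) and the choice of $H$, the leading terms of $z_1(t)$ and of the nonzero components of $Gz(t)$ remain leading. So $G\tilde z\ge0$ and $\tilde z_1>0$.

By (b), the estimate (2.7) applies to all $2K+1$ matrices, with a common constant $B$. Together with (c) it gives

$$P^\psi\succeq0,\qquad S_\kappa^\psi\succeq0,\qquad P_\kappa^\psi\preceq B^2\tau^{-\gamma'_\kappa}P^\psi .$$

We have $L_0(\tilde z)=P^\psi$ and $L_\kappa(\tilde z)=S_\kappa^\psi-2P_\kappa^\psi$. For the data $(A,b)$ of $U(s,\tau)$ it follows that

$$L(\tilde z;A,b)\succeq\Big(1-2B^2\sum_\kappa\xi_\kappa\tau^{-\gamma'_\kappa}\Big)P^\psi .$$

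By part 1), each term of the sum is at most $\max(\tau^{-\alpha/2},\tau^{-1})$. So for large $\tau$, the vector $\tilde z$ solves (1.3) for an unsolvable system. This contradicts the definition of a test and proves the assertion.

**5)** We now construct vectors from which the exponents will be derived. Let $h$ be the binary entropy function. Fix $\mu\in(0,1/4]$ and a positive integer $g$ such that

$$2^{(1-h(\mu))g/(g+1)}>2-\varepsilon , \tag{2.10}$$

and put $k=2g$ and $D=\lceil6/\mu^2\rceil$.

There are permutations $\pi_1,\dots,\pi_D$ of $\{1,\dots,m\}$ such that for any two sets $Y,Y'$ of size at least $\mu m/2$, some $\pi_d(Y)$ meets $Y'$. Indeed, a random permutation fails for a given pair with probability at most $(1-|Y'|/m)^{|Y|}\le \exp(-\mu^2m/4)$, and $4^m\exp(-D\mu^2m/4)<1$.

A *walk* $\omega$ consists of a start $j_0\in\{1,\dots,m\}$ and indices $d_1,\dots,d_{k+1}\in\{1,\dots,D\}$. Its further vertices are $j_l=\pi_{d_l}(j_{l-1})$, and $j_{k+1}$ is its end. Each $i$ is the start of $D^{k+1}$ walks and the end of $D^{k+1}$ walks.

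For any sets $Y_0,\dots,Y_{k+1}$ of size at least $\mu m$, some walk has $j_l\in Y_l$ for all $l$. This follows by induction on $l$. If at least $\mu m/2$ points of $Y_{l-1}$ can be reached through the preceding sets, then fewer than $\mu m/2$ points of $Y_l$ cannot be reached, so at least $\mu m/2$ can.

For a walk $\omega$ put $s(\omega)=(s_{j_1},\dots,s_{j_k})$. Let $\mathbb R^\nu$ have unit vectors $f_1,\dots,f_m$ and further unit vectors $f_{\omega,\sigma}$, one for each walk $\omega$ and each $\sigma\in\{-1,1\}^k$. Define

$$v_i(s)=f_i-f_{i+1}+\sum_{\omega\text{ starts at }i}f_{\omega,s(\omega)}-\sum_{\omega\text{ ends at }i}f_{\omega,s(\omega)} . \tag{2.11}$$

Let $R_i$ consist of $i$, $i+1$ and the vertices $j_1,\dots,j_k$ of all walks starting or ending at $i$. Then $v_i(s)$ depends only on $\kappa(i,s)$, and $|R_i|\le r:=2+2kD^{k+1}$. So there are at most $Cm$ columns (2.2), where $C=2^r$, and

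$$K\le(r2^r+2)m . \tag{2.12}$$

For $u\in\mathbb R^m$ write $v(s,u)=\sum_iu_iv_i(s)$, and let $W_s$ be the subspace of all such vectors. The coordinate of $v(s,u)$ at $f_i$ is $u_i-u_{i-1}$. Its coordinate at $f_{\omega,\sigma}$ is $u_{j_0}-u_{j_{k+1}}$ if $\sigma=s(\omega)$, and zero otherwise. Hence

$$v(s,u)=0\quad\text{if and only if all entries of } u \text{ are equal.} \tag{2.13}$$

Call $u$ *balanced* if no value occurs more than $3m/4$ times among its entries.

*If $u$ is balanced and each of $s^1,\dots,s^k$ differs from $s$ in at least $\mu m$ positions, then*

$$v(s,u)\notin W_{s^1}+\dots+W_{s^k}. \tag{2.14}$$

To prove this, choose a union $J$ of level sets of $u$ with $m/4\le|J|\le3m/4$. One level set will do if it has at least $m/4$ elements. If there is no such level set, add level sets until the size first reaches $m/4$. Take a walk $\omega$ with $j_0\in J$, $j_{k+1}\notin J$, and $s_{j_l}\ne s^l_{j_l}$ for $l=1,\dots,k$. The coordinate at $f_{\omega,s(\omega)}$ is nonzero for $v(s,u)$. It vanishes on each $W_{s^l}$, because $s^l(\omega)\ne s(\omega)$. This proves (2.14).

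**6)** We set

$$\gamma_i(s)=\theta^Tv_i(s)$$

for a vector $\theta\in\mathbb Z^\nu$ chosen as follows. Consider all systems of linear equations in at most $2^m$ real unknowns in which each equation has one of the forms

$$x'-x=\theta^Tv_i(s),\qquad 2x=x'+x'' ,$$

where the unknowns in an equation need not be distinct. There are finitely many such systems. For each of them, the vectors $\theta\in\mathbb R^\nu$ making it solvable form a linear subspace. Choose an integer vector $\theta$ outside all those subspaces that are proper.

Condition (2.1) holds by (2.13). The families $F_t$ are now fully defined, independently of any test.

*For each $X\subset\mathbb R$ with $|X|\le2^m$ there is a map $x\mapsto\hat x$ from $X$ to $\mathbb R^\nu$ such that, for all $i$ and $s$,*

$$x'-x=\gamma_i(s)\ \Rightarrow\ \hat x'-\hat x=v_i(s),\qquad 2x=x'+x''\ \Rightarrow\ 2\hat x=\hat x'+\hat x''. \tag{2.15}$$

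Indeed, introduce one unknown for each element of $X$, and form the system of all equations of the two forms that these elements satisfy. It is solvable for our $\theta$, hence for every vector in place of $\theta$. Its solutions for the $\nu$ unit vectors give the $\nu$ coordinates of the points $\hat x$.

**7)** Let $X$ be the set from part 4). Suppose that $|X|\le2^m$, and let $\hat X$ be its image under the map from part 6).

*For each $s$, some two points of $\hat X$ differ by $v(s,u)$ with $u$ balanced.*

Suppose this fails for some $s$. Split $\hat X$ into classes modulo $W_s$ and choose a base point in each class. Each $\hat x$ equals its base point plus $v(s,u(\hat x))$ for some vector $u(\hat x)$, which is not balanced. By (2.13) we may subtract the most frequent entry from all entries. So we may assume that $u(\hat x)$ has fewer than $m/4$ nonzero entries. Let $\Pi$ be the orthogonal projection onto $W_s^\perp$, and put

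$$\varphi(x)=\sum_{j=1}^m u_j(\hat x)+M\,\|\Pi\hat x\|^2\qquad(x\in X),$$

where $M$ is a large constant. We verify (2.8) and (2.9) using (2.15).

If $x'-x=\gamma_i(s)$, then $\hat x$ and $\hat x'$ lie in one class. By (2.13), all entries of $u(\hat x')-u(\hat x)-e_i$ are equal. Fewer than $m/2+1\le m$ of them are nonzero, so this vector is zero. Hence $\varphi(x')=\varphi(x)+1$.

Now let $2x=x'+x''$. If $\Pi\hat x'=\Pi\hat x''$, then all three points lie in one class. The vector $2u(\hat x)-u(\hat x')-u(\hat x'')$ has equal entries, and fewer than $3m/4$ of them are nonzero. So it is zero, and (2.9) holds with equality. If $\Pi\hat x'\ne\Pi\hat x''$, then

$$2\|\Pi\hat x\|^2<\|\Pi\hat x'\|^2+\|\Pi\hat x''\|^2 .$$

There are finitely many such triples, so (2.9) holds for all of them when $M$ is large.

The existence of $\varphi$ contradicts part 4), and the assertion follows.

**8)** Let $\mathcal C\subseteq\{-1,1\}^m$ be a maximal set whose members pairwise differ in at least $\mu m$ positions. The Hamming balls of radius $\mu m$ around its members cover $\{-1,1\}^m$, and each has at most $2^{h(\mu)m}$ points. So $|\mathcal C|\ge2^{(1-h(\mu))m}$.

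Suppose first that $|X|\le 2^m$. Form a multigraph on $\hat X$ with one edge for each $s\in\mathcal C$, joining two points given by part 7). It has no loops, by (2.13). It has no cycle of length between 2 and $k+1$ either. On such a cycle, the difference along one edge would be a signed sum of the differences along at most $k$ other edges. This contradicts (2.14), in which the $s^l$ may repeat.

A graph with $q$ vertices and no cycle of length at most $2g$ has at most $q(q^{1/g}+1)$ edges. Otherwise, repeated deletion of vertices of degree at most $q^{1/g}+1$ leaves a nonempty subgraph in which all degrees exceed $q^{1/g}+1$. In that subgraph, more than $q$ vertices would lie at distance $g$ from a given vertex.

Therefore $|\mathcal C|\le2|X|^{1+1/g}$, which gives

$$(2K+1)N\ \ge\ |X|\ \ge\ \tfrac12\,2^{(1-h(\mu))mg/(g+1)} .$$

The same inequalities are immediate if $|X|>2^m$. By (2.10) and (2.12), they imply $N\ge(2-\varepsilon)^m$ for all $m\ge m_0$, where $m_0$ depends only on $\varepsilon$. ∎

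For linear tests and many columns, not even one inequality of (1.2) can be saved.

**Theorem 2** *Let $m\ge2$ and $n\ge m2^m$. There is a sequence of strongly feasible $m\times n$ families with rational bounds such that each linear test of order $N<m2^m$ certifies only finitely many of them. Hence the least order of a complete linear test is exactly $m2^m$.*

*Proof.* **1)** In part 0) of the previous proof take $R_i=\{1,\dots,m\}$ for all $i$, and put

$$\gamma_i(s)=1\quad(i<m),\qquad\gamma_m(s)=1-m .$$

There are $m2^m$ columns (2.2), the indices $\kappa(i,s)$ are all distinct, and (2.1) holds. So parts 1) and 2) of that proof apply.

Suppose that a linear test of order $N$ certifies $F_t$ for infinitely many integers $t$. Let $p_l$ and $q_{l\kappa}$ $(l=1,\dots,N)$ be the diagonal entries of $P$ and $Q_\kappa$ in (2.5). Call a series *negative* if it is negative for large $t$. Since $z(t)$ is a common solution, for large $t$ we have

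$$p_l+(1-1/t)\sum_{\kappa:\ q_{l\kappa}\text{ negative}}t^{\gamma_\kappa}q_{l\kappa}\ \ge\ 0. \tag{2.16}$$

If $p_l=0$, then no $q_{l\kappa}$ is negative. Otherwise put $a_l=\deg p_l$. By (2.16), $p_l[a_l]>0$, and each negative $q_{l\kappa}$ has degree at most $a_l-\gamma_\kappa$. Define

$$\lambda_{l\kappa}=-\,q_{l\kappa}[a_l-\gamma_\kappa]\,/\,p_l[a_l]$$

if $q_{l\kappa}$ is negative, and $\lambda_{l\kappa}=0$ otherwise. Then $\lambda_{l\kappa}\ge0$, and (2.16) gives $\sum_\kappa\lambda_{l\kappa}\le1$.

Call $l$ *critical for $s$* if $p_l\neq0$ and $\sum_i\lambda_{l,\kappa(i,s)}=1$. Each $l$ is critical for at most one $s$. It therefore suffices to show that each $s$ has at least $m$ critical indices.

**2)** Suppose that some $s$ has fewer. Let $X$ be the set of the degrees $a_l$ of its critical indices, so that $|X|<m$. Consider the directed graph on $\mathbb Q$ with the arcs

$$x-\gamma_i(s)\ \to\ x\qquad(x\in X,\ i=1,\dots,m).$$

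A directed cycle would have all its vertices in $X$, hence fewer than $m$ arcs. But each $\gamma_i(s)$ is congruent to 1 modulo $m$, so the length of a cycle is divisible by $m$. Thus the graph is acyclic. Let $\varphi(x)$ be the length of a longest path ending at $x$. It vanishes outside $X$ and increases by at least 1 along each arc.

**3)** For $\alpha>0$ put

$$\tilde z(\tau)=\sum_\eta(1+\alpha)^{\varphi(\eta)}z[\eta]\,\tau^\eta .$$

Only finitely many coefficients of $z$ have changed, each by a positive factor. So every linear form in $z$ keeps its degree and its sign. In particular, $G\tilde z\ge0$ and $\tilde z_1>0$ for large $\tau$.

Consider the $l$th diagonal entry of $L(\tilde z;A,b)$ for the data of $U(s,\tau)$. If $p_l=0$, it is nonnegative for large $\tau$. Otherwise, omit the terms for which $q_{l\kappa}$ is not negative. The remaining terms with auxiliary parameters are $O(\tau^{a_l-2})$. By (2.4), the entry is therefore at least

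$$(1+\alpha)^{\varphi(a_l)}p_l[a_l]\,\tau^{a_l}\Big(1-\sum_{i=1}^m\lambda_{l,\kappa(i,s)}(1+\alpha)^{\varphi(a_l-\gamma_i(s))-\varphi(a_l)}+o(1)\Big).$$

If $l$ is critical for $s$, the sum is at most $1/(1+\alpha)$. If it is not, the sum is less than 1 for $\alpha=0$, and hence for small $\alpha>0$. So for small $\alpha$ and large $\tau$, the vector $\tilde z$ solves (1.3) for the unsolvable system $U(s,\tau)$, a contradiction.

Thus $N\ge m2^m$, and the test (1.2) attains this bound. ∎

## 3 Concluding remarks

The bounds carry over to the question posed in [17], whether all problems $\min\{c^Tx;\ Ax=b,\ x\ge0\}$ with interval data have optimal solutions. Let $L$ depend affinely on $c$ as well, and require that solvability of (1.3) imply existence of an optimal solution. Fixing $c=0$ gives a test for feasibility, so both lower bounds apply. Conversely, adding $A^Ty\le c$ to (1.2) gives a complete test of order $m2^m+n$, by duality and [18]. Hence if $m\to\infty$, $n/m\to\infty$ and $n\le2^m$, the least order of a complete test is $2^{(1+o(1))m}$ for both questions.

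It is observed in [17] that $2^p$ systems suffice when only $p$ rows are inexact. Within the class of tests, the base 2 is optimal here too. For $p\ge m_0$ and $n\ge Cp$, the families of Theorem 1 with $p$ rows, padded with zero rows, require order at least $(2-\varepsilon)^p$.

Criteria are often written in terms of the bounds of the intervals. Consider a system of the form (1.3) which is affine in the bounds and is solvable exactly for the strongly feasible families. Suppose that its solutions remain solutions when the intervals shrink. Setting the lower bounds equal to the upper bounds then gives a complete test of the same order, so the theorems cover such criteria.

Theorem 1 does not rely on families that are barely feasible. Its proof remains valid if the factor $1-1/t$ in (2.3) is replaced by any rational constant $\vartheta\in(0,1)$, with $S_\kappa=\vartheta^{-1}P_\kappa+Q_\kappa$. If $\Gamma\ge1$ and $\vartheta<\Gamma^{-2}$, the argument of part 1) shows that every system of the family stays solvable when each of its coefficients is multiplied by any factor in $[1/\Gamma,\Gamma]$. For tests in which $L$ is homogeneous linear in $(A,b)$, as in (1.2), the scaling argument of [17] also makes all the intervals as narrow as we wish.

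Two assumptions remain in the proofs: the dependence on the data is affine, and $t$ may be chosen after the test. We do not know whether comparable lower bounds hold for tests that are quadratic in the data. Nor do we know whether they hold for the total size of tests that are required to work only on data of polynomial bit length.
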